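\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round,comma]{natbib}
\newtheorem{thm}{Theorem}

\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\Rt{\mathcal{R}}
\def\Mh{\widehat{M}}
\def\Uh{\widehat{U}}
\def\Vh{\widehat{V}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{CUR Recovery from Incomplete Observation\\ by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A CUR decomposition approximates a matrix by a product of three factors: some of
its columns, a small middle matrix, and some of its rows \citep{dmm}. The usual
middle factor depends on every entry. \citet{jz} proposed to fit it instead by
least squares on a random set $\Omega$ of entries. Their main result (Theorem~9
there) says that an $n\times m$ matrix of rank at most $r$ and incoherence $\mu$
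is recovered exactly from $d$ random columns, $d$ random rows and $\Omega$, with
probability at least $1-3e^{-t}$, when
\begin{equation}\label{eq:jz}
d\ge 7\mu r(t+\log r),\qquad |\Omega|\ge 7\mu^2r^2(t+2\log r).
\end{equation}
The theorem reappears in \citet{xjz}, with probability $1-5e^{-t}$.

The original proof is quantitative. It controls the projection error through a
bound of \citet{hmt} and the matrix Chernoff inequality, obtains strong convexity
of the regression from matrix Chernoff again, and combines the two into an error
estimate that vanishes in the low rank case. In this note we prove the theorem
from one fact: a nonzero vector of an incoherent subspace cannot vanish on a
typical large sample of coordinates. The fact takes a few lines to prove, and it
applies to the rows, the columns and the entries alike. The argument uses no
concentration inequality, no estimate of a singular value, and no outside result.
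It also replaces both constants $7$ in (\ref{eq:jz}) by $1$, which is optimal.

Jin and Zhu give a second guarantee, for matrices of full rank (their
Theorem~14). We show that it is false as printed. \citet{xjz} state it with an
additional factor of order $mn$, and our counterexample shows that this factor is
necessary up to logarithms. We give a short proof of that corrected statement.
This proof does use matrix Chernoff, but it dispenses with eigenvector
perturbation theory and with the assumed spectral gap.

We close with the work nearest to ours. Reducing exact reconstruction to a rank
condition on the sample is standard \citep{tr,hh}. Following the rank one draw at
a time is the coupon collector's argument, used for matroids by \citet{karger},
and the resulting recursion is known as multiplicative drift \citep{djw}. Most
closely, \citet[Sections~3 and~18.2]{hariri} uses a direct span argument and a
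coupon comparison for rows and columns drawn by leverage scores, and rebuilds the
matrix by inverting a minor of their intersection. Theorem~\ref{thm:count} below
is a uniform sampling form of the same principle, and we do not claim the
principle as new. Our observation is that, applied to a tensor product, it also
settles the regression on $\Omega$, and so proves the whole theorem of Jin and
Zhu.

\section{Algorithm and Notation}

Fix $M\in\R^{n\times m}$, with $n\ge m$, and a target rank $r\ge1$. The algorithm
draws $d$ columns of $M$, collected in $A\in\R^{n\times d}$, and $d$ rows, whose
transposes form $B\in\R^{m\times d}$. It also draws a set
$\Omega\subseteq[n]\times[m]$. The three samples are independent, uniform and
without replacement. (Section~\ref{sec:low} holds with replacement as well.) Let
$\Uh$ and $\Vh$ consist of $r$ leading orthonormal eigenvectors of $AA^\top$ and
$BB^\top$. The output is $\Mh=\Uh Z_*\Vh^\top$, where $Z_*$ is any solution of
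\begin{equation}\label{eq:opt}
\min_Z\ \|\Rt_\Omega(M-\Uh Z\Vh^\top)\|_F^2
\end{equation}
and $\Rt_\Omega$ sets the entries outside $\Omega$ to zero. Eigenvectors with
eigenvalue zero are not determined by the data, and we omit them from $\Uh$ and
$\Vh$. Other conventions are covered in Section~\ref{sec:main}.

Write $M=U\Sigma V^\top$ for a thin singular value decomposition, with singular
values $\sigma_1\ge\dots\ge\sigma_m$. Let $\U$ and $\V$ be the spans of the first
$r$ columns of $U$ and of $V$. We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|_2$ for the spectral norm and $\col$ for the column space. For a nonzero
subspace $\W\subseteq\R^N$ with orthogonal projection $P_\W$, put
\[
\kappa(\W)=N\max_i|P_\W e_i|^2=N\max_i\max_{w\in\W,\,|w|=1}w_i^2 .
\]
Since $\sum_i|P_\W e_i|^2=\dim\W$, we have $\kappa(\W)\ge1$. The incoherence
measure of $M$ is $\mu(r)=\max\{\kappa(\U),\kappa(\V)\}/r$.

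For subspaces $\W\subseteq\R^n$ and $\W'\subseteq\R^m$, let $\W\otimes\W'$ be the
space of matrices with columns in $\W$ and rows in $\W'$, viewed inside
$\R^{nm}$. The projection of $e_ie_j^\top$ onto it is
$(P_\W e_i)(P_{\W'}e_j)^\top$, so
\begin{equation}\label{eq:tensor}
\kappa(\W\otimes\W')=\kappa(\W)\,\kappa(\W').
\end{equation}

\section{Supporting Theorem}

Exact recovery needs no supporting result. The following form of the matrix
Chernoff inequality is used only for full rank matrices, in
Section~\ref{sec:full}.

\begin{thm}[\citealp{tropp}]\label{thm:chernoff}
Let $\W\subseteq\R^N$ have dimension $k\ge1$, and let $T\subseteq[N]$ be a
uniformly random set of size $s\ge7\kappa(\W)(t+\log k)$. With probability at
least $1-e^{-t}$,
\[
\sum_{i\in T}w_i^2\ge\frac{s}{2N}|w|^2\qquad\text{for all }w\in\W .
\]
\end{thm}
This is the lower tail of Tropp's Theorem~2.2 with $\delta=1/2$, applied as in
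his Lemma~3.4. The failure probability given there is
$k(2/e)^{s/(2\kappa(\W))}$, which is at most $ke^{-s/(7\kappa(\W))}$.

\section{Exact Recovery of a Low Rank Matrix}\label{sec:low}

Here $\rank(M)\le r$. We state the results first and prove them afterwards.

\subsection{Main Result}\label{sec:main}

Say that a sample of coordinates \emph{determines} a subspace $\W$ if zero is the
only vector of $\W$ that vanishes at all the sampled coordinates. The analysis
has two steps. The first shows that a random sample determines an incoherent
subspace.

\begin{thm}\label{thm:count}
Let $\W\subseteq\R^N$ have dimension $k\ge1$. A uniform sample of $s$
coordinates, with or without replacement, fails to determine $\W$ with
probability at most $ke^{-s/\kappa(\W)}$.
\end{thm}

The second step applies this to $\U$, $\V$ and $\U\otimes\V$. It gives the
theorem of Jin and Zhu under weaker hypotheses.

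\begin{thm}\label{thm:main}
Let $t>0$. Suppose that $\rank(M)\le r$,
\[
d\ge\mu(r)r(t+\log r)\qquad\text{and}\qquad|\Omega|\ge\mu(r)^2r^2(t+2\log r).
\]
With probability at least $1-3e^{-t}$, every solution of (\ref{eq:opt}) gives
$\Mh=M$.
\end{thm}

\paragraph{Remark (constants)}
Neither sample size can be multiplied by a constant $c<1$. We use a block example
as in \citet{ct}. Let $r=1$ and $n=m$, and let $M$ vanish outside an all-ones
block of side $n/\mu$, so that $\mu(1)=\mu$. If the sampled columns miss the
block, or if $\Omega$ does, then $\Mh=0$ is a valid output. As $n\to\infty$, the
probabilities of these events tend to $(1-1/\mu)^d$ and $(1-1/\mu^2)^{|\Omega|}$.
For $d=\lceil c\mu t\rceil$ or $|\Omega|=\lceil c\mu^2t\rceil$, the corresponding
limit exceeds $3e^{-t}$ when $\mu$, and then $t$, is taken large.

\paragraph{Remark (zero eigenvalues)}
If $\rank(M)=r$, our convention on zero eigenvalues plays no role, because $A$
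and $B$ have rank $r$ on the event used in the proof. If $\rank(M)<r$, the
original proof treats the surplus eigenvectors as lying in $\U$ and $\V$. Our
proof covers that choice unchanged, since (\ref{eq:spans}) below still holds. For
any other choice, condition on $A,B$ and use $\col\Uh\otimes\col\Vh$ in place of
$\U\otimes\V$. The theorem then holds with the incoherence of $\Uh,\Vh$ in the
condition on $|\Omega|$. Some such proviso is necessary. Take
$M=\mathbf{1}\mathbf{1}^\top$, $r=2$ and
$\col\Uh=\col\Vh=\mathrm{span}(\mathbf{1},e_1)$. Then $M+e_1e_1^\top$ is a valid
output unless $(1,1)\in\Omega$.

\subsection{Detailed Proofs}

\subsubsection{Proof of Theorem~\ref{thm:count}}

Put $\kappa=\kappa(\W)$. Let $\W_j$ be the subspace of vectors in $\W$ that
vanish at the first $j$ sampled coordinates. Let $L_j$ be the set of coordinates
at which some vector of $\W_j$ is nonzero. We have $P_{\W_j}e_i=0$ for
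$i\notin L_j$, and $|P_{\W_j}e_i|\le|P_\W e_i|$ for all $i$. Hence
\[
\dim\W_j=\sum_{i\in L_j}|P_{\W_j}e_i|^2\le\frac{\kappa}{N}|L_j| .
\]
No element of $L_j$ has been drawn yet. Given the first $j$ draws, the next one
therefore falls in $L_j$ with probability at least $|L_j|/N\ge\dim\W_j/\kappa$,
and in that case the dimension drops by one. Thus
$\E\dim\W_{j+1}\le(1-1/\kappa)\,\E\dim\W_j$, and
\[
\Pr\{\W_s\ne\{0\}\}\le\E\dim\W_s\le k(1-1/\kappa)^s\le ke^{-s/\kappa}.
\]

\subsubsection{Proof of Theorem~\ref{thm:main}}

The spaces $\U$ and $\V$ have dimension $r$ and $\kappa\le\mu(r)r$. The space
$\U\otimes\V$ has dimension $r^2$ and, by (\ref{eq:tensor}),
$\kappa\le\mu(r)^2r^2$. By Theorem~\ref{thm:count}, with probability at least
$1-3e^{-t}$ the row indices determine $\U$, the column indices determine $\V$,
and $\Omega$ determines $\U\otimes\V$. Assume that this happens.

If $A^\top y=0$, then $M^\top y\in\V$ vanishes at the sampled column indices, so
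$M^\top y=0$. Hence $\col A=\col M$, and in the same way $\col B=\col M^\top$.
These spaces have dimension at most $r$, so
\begin{equation}\label{eq:spans}
\col M\subseteq\col\Uh\subseteq\U,\qquad
\col M^\top\subseteq\col\Vh\subseteq\V .
\end{equation}
By the left inclusions, $M$ has the form $\Uh Z\Vh^\top$. The minimum in
(\ref{eq:opt}) is therefore zero, and $M-\Mh$ vanishes on $\Omega$. By the right
inclusions, $M-\Mh\in\U\otimes\V$. Since $\Omega$ determines this space, $\Mh=M$.

\section{Approximate Recovery of a Full Rank Matrix}\label{sec:full}

The proof of the main theorem is complete, and we turn to the second guarantee.
Let $r<m$ and $\sigma_r>0$, and define
\[
K=\max\left\{n\max_{i\le n}\sum_{j=1}^m\frac{U_{ij}^2\sigma_j^2}{\sigma_j^2+\sigma_r^2},\
m\max_{i\le m}\sum_{j=1}^m\frac{V_{ij}^2\sigma_j^2}{\sigma_j^2+\sigma_r^2}\right\}.
\]
This is the product $\mu(\lambda)r(M,\lambda)$ of \citet{jz} at
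$\lambda=\sigma_r^2/(mn)$.\footnote{Their displayed definition interchanges the
factors $n$ and $m$. We use the normalization required by their identity
$\mu(0)=\mu(r)$. The two agree for square matrices, such as those of
Theorem~\ref{thm:false}.} Their Theorem~14 assumes
\begin{equation}\label{eq:hyp}
\begin{gathered}
\sigma_r\ge\sqrt2\,\sigma_{r+1},\qquad d\ge16(K+1)(t+\log n),\\
|\Omega|\ge7\Big(2K+72\frac nd(K+1)(t+\log n)\Big)^2(t+2\log r),
\end{gathered}
\end{equation}
and asserts that $\|M-\Mh\|_2^2\le24\sigma_{r+1}^2(1+(m+n)/d)$ with probability
$1-7e^{-t}$. The next result contradicts this.

\begin{thm}\label{thm:false}
There is $c>0$ with the following property. For every large $n$, there is an
instance with $m=d=n$ and $r=1$ that satisfies (\ref{eq:hyp}) and in which, with
probability greater than $7e^{-t}$,
\[
\|M-\Mh\|_2^2\ge\frac{c\,mn}{\log^6n}\,\sigma_{r+1}^2>0 .
\]
\end{thm}

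The discrepancy comes from their Theorem~7, which states a strong convexity
constant of $|\Omega|/2$ where its proof gives $|\Omega|/(2mn)$. To prove the
corrected bound we need two deterministic facts. The first is the usual
variational bound for ridge leverage scores \citep[see, e.g.,][]{avron}.

\begin{thm}\label{thm:ridge}
For all $z\in\R^m$ and $i\in[n]$ we have
$n(Mz)_i^2\le K(|Mz|^2+\sigma_r^2|z|^2)$. In particular, $\kappa(\U)\le2K$.
\end{thm}

The second takes the place of the perturbation analysis. Write $A=MS$, where the
columns of $S\in\R^{m\times d}$ are distinct standard basis vectors.

\begin{thm}\label{thm:columns}
Suppose that $|S^\top v|^2\ge\frac d{2m}|v|^2$ for all $v\in\V$. Then
$\rank(A)\ge r$,
\[
\kappa(\col\Uh)\le K\Big(1+\frac{2m}d\Big),\qquad
\|M-\Uh\Uh^\top M\|_2^2\le\sigma_{r+1}^2\Big(1+\frac{4m}d\Big).
\]
\end{thm}

Both facts hold for $M^\top$ as well, with the same proofs and with $m$ and $n$
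exchanged. Together with Theorem~\ref{thm:chernoff} they give the final result.

\begin{thm}\label{thm:full}
Let $t>0$. Suppose that $d\ge14K(t+\log r)$ and
$|\Omega|\ge7K^2(1+2n/d)^2(t+2\log r)$. With probability at least $1-3e^{-t}$,
\[
\|M-\Mh\|_2^2\le8\sigma_{r+1}^2(1+2mn)\Big(1+\frac{m+n}d\Big).
\]
\end{thm}

\paragraph{Remark}
This is the error bound of \citet{xjz}. Our hypotheses contain no spectral gap.
They follow from (\ref{eq:hyp}) when $t\ge1$, and for $t<1$ there is nothing to
prove. Theorem~\ref{thm:false} shows that the bound is tight up to logarithms at
$d=n$. We make no such claim for small $d$.

\subsection{Detailed Proofs}

\subsubsection{Proof of Theorem~\ref{thm:false}}

Let $u=\mathbf{1}/\sqrt n$, $M=(1-1/n)uu^\top+I/n$ and $t=\log(8n)$. Then
$\sigma_1=1$ and $\sigma_2=\dots=\sigma_n=1/n$. The matrix $M^2(M^2+I)^{-1}$ has
constant diagonal, so $K$ equals its trace, $\frac12+\frac{n-1}{n^2+1}\le1$. For
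large $n$, the hypotheses (\ref{eq:hyp}) thus hold with $d=n$ and
$|\Omega|=O(\log^3n)$.

All rows and columns are sampled, so $\Uh$ and $\Vh$ equal $u$ up to sign. Every
entry of $\Mh$ is then the mean of $M$ over $\Omega$. If $\Omega$ contains $h$
diagonal positions, this gives $u^\top\Mh u=1-1/n+h/|\Omega|$, and so
\[
\|M-\Mh\|_2\ge u^\top(\Mh-M)u=\sigma_2\Big(\frac{nh}{|\Omega|}-1\Big).
\]
Finally, $h\ge1$ with probability at least $1/n>7e^{-t}$.

\subsubsection{Proof of Theorem~\ref{thm:ridge}}

Apply the Cauchy--Schwarz inequality to
\[
(Mz)_i=\sum_{j=1}^m\frac{U_{ij}\sigma_j}{\sqrt{\sigma_j^2+\sigma_r^2}}\cdot
\sqrt{\sigma_j^2+\sigma_r^2}\,(V^\top z)_j .
\]
For the second claim, a unit vector of $\U$ has the form $Mz$ with
$|z|\le1/\sigma_r$.

\subsubsection{Proof of Theorem~\ref{thm:columns}}

For a unit vector $u\in\U$, the vector $M^\top u$ lies in $\V$ and has length at
least $\sigma_r$. Hence $|A^\top u|^2\ge\sigma_r^2d/(2m)$, and it follows that
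$\sigma_r(A)^2\ge\sigma_r^2d/(2m)>0$. A unit vector of $\col\Uh$ can therefore be
written as $Ax=M(Sx)$ with $\sigma_r^2|Sx|^2=\sigma_r^2|x|^2\le2m/d$.
Theorem~\ref{thm:ridge} now gives the bound on $\kappa(\col\Uh)$.

For the error bound we use that $\|X+Y\|_2^2\le\|X\|_2^2+\|Y\|_2^2$ whenever $X$
and $Y$ have orthogonal row spaces or orthogonal column spaces. Put
$P=\Uh\Uh^\top$ and $\Pi=P_\U$. Let $P'$ project onto the $r$ right singular
vectors of $A$ that correspond to $\Uh$, so that $PA=AP'$. Since $\Pi A$ has rank
at most $r$,
\[
\|A(I-P')\|_2=\sigma_{r+1}(A)\le\|(I-\Pi)A\|_2\le\sigma_{r+1}.
\]
Since $(I-P)AP'=0$, we can write
\[
(I-P)\Pi A=(I-P)\Pi A(I-P')-(I-P)(I-\Pi)AP' .
\]
The two terms have orthogonal row spaces and norms at most $\sigma_{r+1}$, so
$\|(I-P)\Pi MS\|_2^2\le2\sigma_{r+1}^2$. The rows of $(I-P)\Pi M$ lie in $\V$, so
the hypothesis gives $\|(I-P)\Pi M\|_2^2\le4\sigma_{r+1}^2m/d$. It remains to add
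$(I-P)(I-\Pi)M$, whose rows are orthogonal to $\V$ and whose norm is at most
$\sigma_{r+1}$.

\subsubsection{Proof of Theorem~\ref{thm:full}}

We have $\kappa(\U),\kappa(\V)\le2K$. By Theorem~\ref{thm:chernoff}, the
hypothesis of Theorem~\ref{thm:columns} holds for both the columns and the rows
with probability at least $1-2e^{-t}$. Condition on such $A$ and $B$, and put
$P=\Uh\Uh^\top$ and $Q=\Vh\Vh^\top$. The matrix
\[
F=M-PMQ=(I-P)M+PM(I-Q)
\]
is a sum of two terms with orthogonal column spaces, so
$\|F\|_2^2\le4\sigma_{r+1}^2(1+(m+n)/d)$.

The space $\W=\col\Uh\otimes\col\Vh$ has dimension $r^2$, and
$\kappa(\W)\le K^2(1+2n/d)^2$ by (\ref{eq:tensor}). It contains $D=\Mh-PMQ$.
Optimality in (\ref{eq:opt}) says that $\Rt_\Omega(D)$ is the orthogonal
projection of $\Rt_\Omega(F)$ onto $\Rt_\Omega(\W)$. By
Theorem~\ref{thm:chernoff}, with probability at least $1-e^{-t}$,
\[
\frac{|\Omega|}{2mn}\|D\|_F^2\le\|\Rt_\Omega(D)\|_F^2\le\|\Rt_\Omega(F)\|_F^2
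\le|\Omega|\,\|F\|_2^2 .
\]
Therefore $\|M-\Mh\|_2^2=\|F-D\|_2^2\le2(1+2mn)\|F\|_2^2$, which is the claim.

\end{document}
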